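# The $k$ Node-Disjoint 3-Hop-Constrained Paths Polytope: Complete Description and Facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $k\ge2$, and let $G$ be a complete simple graph on at least $k+3$ nodes with two terminals $s$ and $t$. We study the convex hull of the edge sets containing $k$ node-disjoint $st$-paths of at most three edges. This is the node-disjoint hop-constrained survivable network design polytope for one demand and hop bound 3. We introduce the interval inequalities and prove that, with the trivial inequalities, they describe this polytope for every $k$. We also characterize its facets. For $k=2$ we list all the facets explicitly, obtain the exact facet condition for the $st$-jump inequalities of Diarrassouba, Kutucu and Mahjoub, and separate the new facets by minimum cuts. For general $k$, every facet can be written with integer edge coefficients of absolute value at most $16^{k-1}$, and $2^{k-1}$ is needed once $G$ has at least $3k-1$ nodes.

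*Keywords:* survivable network, node-disjoint paths, hop constraint, complete description, facet, matching

## 1. Introduction

Consider a graph $G=(N,E)$ with edge weights, two nodes $s,t$, and integers $k,L\ge2$. The $k$ node-disjoint hop-constrained paths problem asks for a cheapest edge set containing $k$ paths from $s$ to $t$ that have at most $L$ edges each and share no inner node. It is the single-demand case of a survivable network design problem, and its valid inequalities remain valid when further demands are added.

In this paper $L=3$. A feasible edge set is called a *solution*, and $P_k(G)$ denotes the convex hull of the incidence vectors of the solutions. We put $V=N\setminus\{s,t\}$ and $n=|V|$. We write $[X,Y]$ for the set of edges between $X$ and $Y$, $E(X)$ for the set of edges inside $X$, and $x(F)=\sum_{e\in F}x(e)$.

**Throughout, $G$ is complete and simple, and $n\ge k+1$.** The polytope of any other simple graph on $N$ is obtained by setting $x(e)=0$ on the missing edges, so our description applies to it too, though it may then be redundant.

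The edge-disjoint version of the problem is well understood for $L\le3$. Its polytope was described by Huygens, Mahjoub and Pesneau [11] for $k=2$, by Dahl et al. [6] for $L=2$, and by Bendali et al. [1] for $L=3$ and any $k$. In all these cases, cut, path-cut and trivial inequalities suffice.

Diarrassouba, Kutucu and Mahjoub [7] studied the node-disjoint version for $k=2$. They observed that the analogous system is not integral for $L=3$, introduced the $st$-jump inequalities, and stated sufficient conditions for these to define facets. Diarrassouba, Mahjoub, Mahjoub and Yaman [8] gave a formulation, valid inequalities and facet conditions for arbitrary $k$. Bley and Neto [2] proved, using matchings, that the problem is polynomial for $L=3$, and showed that it is APX-hard for $L=4$ when $k$ is part of the input. We know of no earlier complete description of $P_k(G)$, even for $k=2$.

We recall the inequalities of [7] that we need. For a partition $(W_0,W_{01},W_1,Z)$ of $V$, with empty parts allowed, let
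$$T=\{st\}\cup[s,W_{01}\cup W_1]\cup[W_0\cup W_{01},t]\cup[W_0,W_1].$$
Every $st$-path of $G-Z$ with at most three edges meets $T$. Hence the following are valid:
$$x(T)\ge k-|Z|,\tag{1.1}$$
$$0\le x(e)\le 1\qquad (e\in E).\tag{1.2}$$
The set $T$ is an $st$-cut of $G-Z$ if $W_{01}=\emptyset$, and a 3-path-cut of $G-Z$ if $W_0,W_{01},W_1$ are nonempty. Inequalities (1.2) are called *trivial*.

For $k=2$, take a partition $(V_0,\dots,V_4)$ of $N$ with $s\in V_0$, $t\in V_4$ and $u_i\in V_i$ for $i=1,2,3$. Put $X_0=V_0\setminus\{s\}$, $X_4=V_4\setminus\{t\}$ and $X_i=V_i\setminus\{u_i\}$ for $i=1,2,3$. The *$st$-jump inequality* is
$$\begin{aligned}&\sum_{i=0}^2x([V_i,V_{i+2}])+2x([V_0,V_3\cup V_4])+2x([V_1,V_4])\\&\qquad+x([V_0,X_1])+x([V_1\cup V_3,X_2])+x([X_3,V_4])\ \ge\ 3.\end{aligned}\tag{1.3}$$

Our main result determines all the facets of $P_k(G)$, for every $k$ (Theorems 4 and 7). For $k=2$, there are exactly $n(n-1)(n-2)6^{n-3}$ facets besides those given by (1.1) and (1.2). When $n\ge4$, only $n(n-1)(n-2)(3^{n-3}+2)$ of them are $st$-jump inequalities.

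The link with matchings comes from [2], and our proofs rely on the theorems of Edmonds [9] and of Pulleyblank and Edmonds [12]. Coefficients that grow with the distance between layers already occur in the generalized jump inequalities of Dahl and Gouveia [5]. Large coefficients are also known to occur in dominants of matching polyhedra [3].

Section 2 introduces the interval inequalities, and Section 3 proves that they suffice. Section 4 characterizes the facets and draws consequences. Separation is treated in Section 5, and Section 6 concludes.

## 2. Valid Inequalities

### 2.1. Packings

We write $(u)$ for the path $s,u,t$ and $(u,v)$ for the path $s,u,v,t$. A *packing* is a set $Q$ of node-disjoint paths of these two forms. Let $V(Q)$ be the set of its inner nodes, and $M(Q)$ the matching formed by the middle edges of its three-edge paths.

The graph contains the $n+1\ge k+2$ disjoint paths $st$ and $(u)$, $u\in V$. Deleting at most two edges from $E$ therefore leaves a solution. It follows that $P_k(G)$ is full dimensional and that every trivial inequality defines a facet.

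The minimal solutions are the packings of size $k$, and the packings of size $k-1$ together with $st$. For $c\in\mathbb R^E$ and a packing $Q$ of any size, put
$$\tilde c(Q)=c(Q)+(k-|Q|)\,c(st),$$
where $c(Q)$ is the total weight of the edges of $Q$. If $|Q|\in\{k-1,k\}$, this is the weight of the corresponding minimal solution.

Given a valid inequality $ax\ge\alpha$, we call a solution $F$ *tight* if $a(F)=\alpha$, and a packing $Q$ *tight* if $\tilde a(Q)=\alpha$. If $a\ge0$, the tight solutions are exactly the tight minimal solutions extended by edges of coefficient zero.

**Lemma 1.** *For every $c\in\mathbb R^E$, the function $j\mapsto\min\{\tilde c(Q):|Q|=j\}$ is convex on $\{0,\dots,n\}$.*

**Proof.** Take packings $Q^-$ and $Q^+$ of sizes $j-1$ and $j+1$. Join a member of $Q^-$ to a member of $Q^+$ when they share an inner node. The resulting bipartite graph has maximum degree at most two, so some component has exactly one more member in $Q^+$ than in $Q^-$. Exchanging along it gives two packings of size $j$ whose $\tilde c$-values add up to $\tilde c(Q^-)+\tilde c(Q^+)$. ■

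We will often use that a convex function with equal values at $k-1$ and $k$ attains its minimum there.

**Lemma 2.** *Suppose that $\tilde a(Q)\ge\alpha$ for all packings, that some tight packing has at most $k-1$ paths, and that some tight packing has at least $k$ paths. Then there are tight packings of sizes $k-1$ and $k$. Moreover, if $\tilde b(Q)=\beta$ for all tight packings of these two sizes, then $\tilde b(Q)=\beta$ for all tight packings.*

**Proof.** The first claim follows from Lemma 1. For the second, let $c=a+\varepsilon b$ with $|\varepsilon|$ small. The minimum of $\tilde c$ is $\alpha+\varepsilon\beta$ both in size $k-1$ and in size $k$. By Lemma 1, $\tilde c(Q)\ge\alpha+\varepsilon\beta$ for every packing. For a tight $Q$ this says $\varepsilon\tilde b(Q)\ge\varepsilon\beta$, and $\varepsilon$ may have either sign. ■

### 2.2. Interval Inequalities

A *layout* consists of:

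- a number $\lambda>0$;
- an interval $I_u=[l_u,r_u]\subseteq[0,\lambda]$ for each $u\in V$, where $u$ is called a *point* if $l_u=r_u$;
- a set $Z\subseteq V$ containing no point;
- a laminar family $\mathcal S$ of odd subsets of $V$ of size at least 3, with weights $z_S>0$. (Laminar means that any two members are nested or disjoint.)

Put $y_u=r_u-l_u$ for $u\in Z$ and $y_u=0$ otherwise. For distinct $u,v\in V$, let $h_{uv}$ be the sum of $z_S$ over the sets $S\in\mathcal S$ containing both nodes. The *interval inequality* of the layout is $ax\ge\alpha$, where
$$\begin{aligned}
&a(st)=\lambda,\qquad a(su)=r_u-y_u,\qquad a(ut)=\lambda-l_u-y_u,\\
&a(uv)=\max\{0,\ l_v-r_u-h_{uv},\ l_u-r_v-h_{uv}\},\\
&\alpha=k\lambda-y(V)-\sum_{S\in\mathcal S}z_S\frac{|S|-1}{2}.
\end{aligned}\tag{2.1}$$
All edge coefficients lie in $[0,\lambda]$.

An ordered pair $(u,v)$ of distinct nodes is *admissible* if $l_v-r_u\ge h_{uv}$. In that case $a(uv)=l_v-r_u-h_{uv}$. Let $H$ be the graph on $V$ formed by the edges that have an admissible orientation. The other edges of $E(V)$ have coefficient zero. If both orientations of $uv$ are admissible, then $u$ and $v$ are points at the same position and $h_{uv}=0$.

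A matching of $H$ is *full* if it has $(|S|-1)/2$ edges inside every $S\in\mathcal S$. The layout is *critical* if every node of $V$ is missed by some full matching.

**Theorem 3.** *For every layout and every packing $Q$ we have $\tilde a(Q)\ge\alpha$. In particular, $ax\ge\alpha$ is valid for $P_k(G)$. A packing $Q$ is tight if and only if*

1. *its paths $(u,v)$ are admissible and $M(Q)$ is full,*
2. *for each of its paths $(u)$, the node $u$ is a point or belongs to $Z$, and*
3. *$Z\subseteq V(Q)$.*

**Proof.** Substituting (2.1) gives
$$\begin{aligned}\tilde a(Q)-\alpha={}&\sum_{(u)\in Q}(r_u-l_u-y_u)+\sum_{(u,v)\in Q}\big(a(uv)+h_{uv}-l_v+r_u\big)\\&+y(V\setminus V(Q))+\sum_{S\in\mathcal S}z_S\Big(\frac{|S|-1}2-|M(Q)\cap E(S)|\Big).\end{aligned}$$
Every term is nonnegative, and all terms vanish exactly under the three conditions. ■

Thus any full matching, oriented admissibly, becomes a tight packing when we add the paths $(u)$ for the nodes of $Z$ that it misses. We call this packing a *completion* of the matching.

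### 2.3. Triangle-jump Inequalities

Inequality (1.1) is the interval inequality with $\lambda=1$ and $\mathcal S=\emptyset$, in which the nodes of $W_0$, $W_1$ and $W_{01}\cup Z$ have intervals $\{0\}$, $\{1\}$ and $[0,1]$, respectively.

For $k=2$ we need one further family. Let $\lambda=2$. Choose three nodes $U=\{u_1,u_2,u_3\}\subseteq V$ and place them at the points $0,1,2$. Give every other node of $V$ one of the six intervals
$$\{0\},\quad\{1\},\quad\{2\},\quad[0,1],\quad[1,2],\quad[0,2].$$
With $Z=\emptyset$, $\mathcal S=\{U\}$ and $z_U=1$, we obtain the *triangle-jump inequality*
$$2x(st)+\sum_{u\in V}\big(r_u\,x(su)+(2-l_u)\,x(ut)\big)+\sum_{uv\in E(V)}\operatorname{dist}(I_u,I_v)\,x(uv)-x(E(U))\ge3.\tag{2.2}$$

## 3. Complete Description

We use the following form of Edmonds' theorem [9], with laminar support as in [4].

*For rational edge weights $\gamma$ on a graph with node set $V$, let $\mu$ be the maximum weight of a matching. There are $\pi\in\mathbb R_+^V$ and a laminar family $\mathcal S$ of odd sets of size at least 3, with weights $z_S>0$, such that*
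$$\pi_u+\pi_v+\sum_{S\ni u,v}z_S\ge\gamma_{uv}\ \text{ for every edge }uv,\qquad \pi(V)+\sum_{S\in\mathcal S}z_S\frac{|S|-1}2=\mu.\tag{3.1}$$

**Theorem 4.** *Every nontrivial facet of $P_k(G)$ is defined by the interval inequality of a critical layout. Hence the trivial and interval inequalities describe $P_k(G)$.*

**Proof.** Let $cx\ge\rho$ be a rational inequality defining a nontrivial facet. Every edge belongs to some tight solution and is avoided by another. Adding the edge to the latter shows that $c\ge0$. Some tight solution contains an edge of positive coefficient, so $\rho>0$.

Put $\lambda=c(st)$. A tight solution avoiding $st$ contains $k$ disjoint paths, one of which has positive weight. Replacing that path by $st$ shows that $\lambda>0$. Since $st$ is used by one tight solution and avoided by another, there are tight packings of sizes $k-1$ and $k$. Lemma 1 now gives
$$\rho=\min\{\tilde c(Q):Q\text{ a packing}\}.\tag{3.2}$$
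By (3.2), deleting a path from a tight packing cannot decrease $\tilde c$, so each of its paths has weight at most $\lambda$. Every edge of positive coefficient other than $st$ lies on such a path. Hence $0\le c(e)\le\lambda$ for all $e$.

*The intervals.* Let $I_u$ be the interval whose ends are $c(su)$ and $\lambda-c(ut)$, and let
$$Z=\{u\in V:c(su)<\lambda-c(ut)\}.$$
With $y$ defined as in Section 2.2, we have $c(su)=r_u-y_u$ and $c(ut)=\lambda-l_u-y_u$. For every packing $Q$,
$$\tilde c(Q)=k\lambda-y(V(Q))+\sum_{(u)\in Q}(r_u-l_u-y_u)-\sum_{(u,v)\in Q}\big(l_v-r_u-c(uv)\big).$$
Define weights on $E(V)$ by
$$\gamma_{uv}=\max\{l_v-r_u,\ l_u-r_v\}-c(uv),$$
and let $\mu$ be the maximum weight of a matching. Then $\tilde c(Q)\ge k\lambda-y(V)-\mu$. Equality is attained by orienting a maximum weight matching suitably and adding $(u)$ for each uncovered $u\in Z$. Therefore
$$\rho=k\lambda-y(V)-\mu.\tag{3.3}$$
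Moreover, if $Q$ is tight, then $M(Q)$ has maximum weight and each $(u,v)\in Q$ satisfies $l_v-r_u-c(uv)=\gamma_{uv}$.

*Every node is missed by some maximum weight matching.* Suppose that $u$ is covered by all of them. In each of them the edge covering $u$ has positive weight, since it could otherwise be deleted. So in every tight packing, $u$ lies on a three-edge path whose middle edge has positive $\gamma$-weight.

If $c(su)=0$, then $l_u=0$. The path cannot be of the form $(v,u)$, because $l_u-r_v-c(uv)\le0$. Thus $su$ belongs to every tight solution, a contradiction. Likewise $c(ut)=0$ gives $r_u=\lambda$ and forces $ut$ into every tight solution.

Both coefficients are therefore positive, and every tight solution satisfies $x(su)+x(ut)=1$. As $P_k(G)$ is full dimensional, this equation is proportional to $cx=\rho$. This contradicts $c(st)>0$.

*The laminar family.* Take $\pi$, $\mathcal S$ and $z$ as in (3.1). By the preceding step and complementary slackness, $\pi=0$. We now have a layout; let $ax\ge\alpha$ be its inequality.

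By (3.1) and (3.3), $\alpha=\rho$. The vectors $a$ and $c$ agree on the edges at $s$ and $t$. On $E(V)$, the relations $h_{uv}\ge\gamma_{uv}$ and $c(uv)\ge0$ give $a(uv)\le c(uv)$. Every solution $F$ with $c(F)=\rho$ satisfies $c(F)\ge a(F)\ge\rho$, so $a$ and $c$ agree on $F$. These solutions cover $E$, and hence $a=c$.

Finally, by complementary slackness, a maximum weight matching has $(|S|-1)/2$ edges inside each $S\in\mathcal S$, and its edges satisfy $\gamma_{uv}=h_{uv}$. As $c(uv)\ge0$, these edges belong to $H$. So every maximum weight matching is full, and the layout is critical. ■

## 4. Facets of the Polytope

### 4.1. Full Matchings

A matching is *near-perfect* if it misses exactly one node. A multigraph is *factor-critical* if each node is missed by a near-perfect matching. Pulleyblank and Edmonds [12] proved that *the incidence vectors of the near-perfect matchings of a simple 2-connected factor-critical graph span its whole edge space.*

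**Lemma 5.** *In a factor-critical multigraph $K$, every near-perfect matching has $(|V(B)|-1)/2$ edges in each block $B$. If all near-perfect matchings have the same weight under an edge function $g$, then $g$ is constant on each block.*

**Proof.** The graph $K$ is connected. Fix a block $B$. For $v\in V(B)$, let $K_v$ be the component of $K-E(B)$ containing $v$. A near-perfect matching missing $v$ matches $K_v-v$ perfectly. Hence every $K_v$ has odd order, and so does $B$.

By parity, a near-perfect matching missing a node of $K_v$ induces a near-perfect matching of $B$ missing $v$. This proves the first claim and shows that $B$ is factor-critical.

Conversely, every near-perfect matching of $B$ extends to one of $K$ by adding fixed perfect matchings of the graphs $K_v-v$. So all near-perfect matchings of $B$ have the same weight. Every edge $uv$ of $B$ lies in one of them: take one missing $u$ and replace its edge at $v$ by $uv$. Parallel edges thus have equal weights. For a suitable constant $\theta$, the function $g-\theta$ has weight zero on all near-perfect matchings of $B$, and it vanishes on $B$ by [12]. ■

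Fix a critical layout. The *children* of $S\in\mathcal S$ are the maximal members of $\mathcal S$ properly contained in $S$. Let $H_S$ be the multigraph obtained from $H[S]$ by shrinking each child to a node and deleting loops. The *blocks of the layout* are the blocks of the graphs $H_S$, $S\in\mathcal S$.

Every edge $uv$ of $H$ with $h_{uv}>0$ lies in exactly one block. All edges of a block $B$ have the same value of $h$, which we denote by $h_B$.

**Lemma 6.** *Consider a critical layout. Each $H_S$ is factor-critical, and every full matching has $(|V(B)|-1)/2$ edges in each block $B$. If all full matchings have the same weight under a function $g$ on $E(H)$, then $g$ is constant on each block and vanishes on the edges with $h_{uv}=0$.*

**Proof.** Call a matching of $H[S]$ *$S$-full* if it has $(|S'|-1)/2$ edges inside every $S'\in\mathcal S$ with $S'\subseteq S$. By criticality, each node of $S$ is missed by an $S$-full matching.

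An $S$-full matching leaves exactly one node of each child uncovered by the edges inside that child. It therefore induces a near-perfect matching of $H_S$, which misses the image of its own missed node. So $H_S$ is factor-critical, and the edge count follows from Lemma 5. Conversely, every near-perfect matching of $H_S$ extends to an $S$-full matching by adding a suitable $C$-full matching in each child $C$.

Now let all full matchings have the same weight. Suppose that $uv\in E(H)$ and $h_{uv}=0$. No member of $\mathcal S$ contains both $u$ and $v$. By choosing an $S$-full matching in each maximal $S$, we can build a full matching that misses both nodes. It remains full when $uv$ is added, so $g(uv)=0$.

Next fix $S\in\mathcal S$ and take a full matching missing a node of $S$. None of its edges leaves $S$, so its part inside $S$ can be replaced by any $S$-full matching. Hence all $S$-full matchings have the same weight $g_S$. Every near-perfect matching of $H_S$ then has weight $g_S-\sum_Cg_C$, where $C$ runs over the children of $S$, and Lemma 5 applies. ■

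### 4.2. Necessary and Sufficient Conditions

With a critical layout we associate a homogeneous linear system. Its unknowns are $\lambda'$, the numbers $l'_u,r'_u$ for $u\in V$, and one number $h'_B$ for each block. Write $h'_{uv}=h'_B$ if $uv$ lies in $B$, and $h'_{uv}=0$ if $h_{uv}=0$. The equations are
$$l'_u=r'_u\quad\text{for every point }u,\tag{4.1}$$
$$l'_u=0\ \text{ if }I_u=\{0\},\qquad l'_u=\lambda'\ \text{ if }I_u=\{\lambda\},\tag{4.2}$$
$$l'_v-r'_u=h'_{uv}\quad\text{whenever }u\ne v\text{ and }l_v-r_u=h_{uv}.\tag{4.3}$$
The vector $(\lambda,l,r,h)$ is a solution. We call the layout *rigid* if every solution is a multiple of it.

**Theorem 7.** *The interval inequality of a critical layout defines a facet of $P_k(G)$ if and only if*

1. *some tight packing has at most $k-1$ paths and some tight packing has at least $k$ paths, and*
2. *the layout is rigid.*

**Proof.** Given numbers $l',r'$, we put $y'_u=r'_u-l'_u$ for $u\in Z$ and $y'_u=0$ otherwise. The formulas
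$$b(st)=\lambda',\qquad b(su)=r'_u-y'_u,\qquad b(ut)=\lambda'-l'_u-y'_u\tag{4.4}$$
give a linear bijection between the vectors $(\lambda',l',r')$ and the values of $b$ on the edges at $s$ and $t$. If (4.1) and (4.4) hold, then Theorem 3 shows that every tight packing satisfies
$$\tilde b(Q)=k\lambda'-y'(V)-\sum_{(u,v)\in Q}\big(l'_v-r'_u-b(uv)\big).\tag{4.5}$$

*Necessity:* Suppose that $ax\ge\alpha$ defines a facet. Since $a\ge0$, it is not a facet $x(e)=1$. Nor is it the facet $x(st)=0$: otherwise $\alpha=0$ and $a$ vanishes outside $st$, so a packing of $n$ paths has $\tilde a(Q)=(k-n)\lambda<\alpha$, contrary to Theorem 3. Thus every edge is avoided by some tight solution, and some tight solution uses $st$. As $a(st)>0$, condition 1 follows.

Let $(\lambda',l',r',h')$ solve (4.1)–(4.3). Define $b$ by (4.4) on the edges at $s$ and $t$. Put $b(uv)=l'_v-r'_u-h'_{uv}$ if $(u,v)$ is admissible, and $b=0$ on $E(V)\setminus E(H)$. When both orientations are admissible, both expressions are zero by (4.3). By (4.5) and the edge count in Lemma 6, $\tilde b$ is constant on the tight packings.

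We claim that $a(e)=0$ implies $b(e)=0$. For $e\in E(V)$ this follows from the definition of $b$ and (4.3). Let $e=su$.

- If $u\notin Z$, then $I_u=\{0\}$, and $b(su)=r'_u=0$ by (4.1) and (4.2).
- If $u\in Z$, then $l_u=0$. A tight solution avoiding $su$ must cover $u$ by an admissible path $(v,u)$. This forces $I_v=\{0\}$ and $h_{uv}=0$. Hence $b(su)=l'_u=r'_v=0$.

The case $e=ut$ is symmetric.

Consequently $bx$ is constant on the facet, so $b=\theta a$ for some $\theta$. By (4.4), $(\lambda',l',r')=\theta(\lambda,l,r)$. Any edge of a block $B$ then gives $h'_B=\theta h_B$. The layout is rigid.

*Sufficiency:* Assume conditions 1 and 2. By Lemma 2, the face defined by $ax\ge\alpha$ is nonempty. Let $bx=\beta$ hold on it. We show that $b$ is a multiple of $a$.

By Lemma 2, $\tilde b(Q)=\beta$ for tight packings of every size. We also have the following:

$(\ast)$ *If $a(e)=0$ and some tight packing avoids $e$, then $b(e)=0$.*

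Indeed, $e\neq st$, and Lemma 2 applied to the unit vector of $e$ shows that some tight packing of size $k-1$ or $k$ avoids $e$. The corresponding solution stays tight when $e$ is added.

Define $(\lambda',l',r')$ from $b$ by (4.4). Let $u$ be a point, and let $Q$ be a completion of a full matching missing $u$. Both $Q$ and $Q\cup\{(u)\}$ are tight. Hence $b(su)+b(ut)=\lambda'$, which is (4.1). If $I_u=\{0\}$ or $I_u=\{\lambda\}$, then $(\ast)$ applied to $su$ or $ut$ gives (4.2).

Fix an admissible orientation $(u,v)$ of each edge of $H$, and put $g(uv)=l'_v-r'_u-b(uv)$. Applying (4.5) to completions shows that all full matchings have the same $g$-weight. By Lemma 6, $g$ has a constant value $h'_B$ on each block $B$ and vanishes where $h_{uv}=0$. The orientation was arbitrary, and it is unique on edges with $h_{uv}>0$. Thus
$$b(uv)=l'_v-r'_u-h'_{uv}\quad\text{for every admissible }(u,v).\tag{4.6}$$

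If $l_v-r_u=h_{uv}$, then $a(uv)=0$, and a completion of a full matching missing $u$ avoids $uv$. So $(\ast)$ and (4.6) give (4.3).

By rigidity, $(\lambda',l',r',h')=\theta(\lambda,l,r,h)$ for some $\theta$. By (4.4) and (4.6), $b=\theta a$ on the edges at $s$ and $t$ and on $E(H)$. On the remaining edges $a$ vanishes, and so does $b$ by $(\ast)$. Hence $b=\theta a$. ■

Theorems 4 and 7 identify all the facets of $P_k(G)$. The next lemma puts rigidity in a form that is convenient for counting.

Let $0=p_0<p_1<\dots<p_m=\lambda$ be the distinct values among $0$, $\lambda$ and the ends of the intervals. The *reduced system* has unknowns $p'_1,\dots,p'_m$ and $h'_B$, with $p'_0=0$. It contains the equation $p'_j-p'_i=h'_B$ whenever an edge $uv$ of a block $B$ satisfies $r_u=p_i$, $l_v=p_j$ and $p_j-p_i=h_B$.

**Lemma 8.** *If the layout is rigid, every solution of the reduced system is a multiple of $(p,h)$.*

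**Proof.** Replacing each value $p_i$ by $p'_i$ turns a solution of the reduced system into a solution of (4.1)–(4.3). ■

**Theorem 9.** *Inequality (1.1) defines a facet of $P_k(G)$ if and only if $|Z|<k\le|Z|+|W_0|+|W_1|$, and either $W_{01}\cup Z=\emptyset$ or both $W_0$ and $W_1$ are nonempty. Layouts with $\mathcal S=\emptyset$ give no other facets.*

**Proof.** A layout with $\mathcal S=\emptyset$ is critical. If it is rigid, Lemma 8 gives $m=1$, so its inequality is a multiple of (1.1).

Consider the layout of (1.1). Equations (4.1) and (4.2) fix all points in terms of $\lambda'$. For $u\in W_{01}\cup Z$, the unknown $l'_u$ occurs in an equation exactly when $W_0\ne\emptyset$, and it is then $0$. Likewise $r'_u$ occurs exactly when $W_1\neq\emptyset$, and it is then $\lambda'$. So rigidity is equivalent to the second stated condition.

Each path of a tight packing contains at most one node of $Z$ and at least one node of $Z\cup W_0\cup W_1$. The smallest and largest sizes of tight packings are therefore $|Z|$ and $|Z|+|W_0|+|W_1|$, both attained with two-edge paths. Theorem 7 completes the proof. ■

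### 4.3. The Case of Two Paths

**Theorem 10.** *For $|N|\ge5$, a complete and minimal description of $P_2(G)$ consists of:*

1. *the trivial inequalities;*
2. *the $st$-cut inequalities, that is, (1.1) with $W_{01}=Z=\emptyset$;*
3. *the remaining inequalities (1.1) with $|Z|\le1$ and $W_0,W_1\ne\emptyset$;*
4. *all $n(n-1)(n-2)6^{n-3}$ triangle-jump inequalities (2.2).*

**Proof.** By Theorems 4 and 9, it remains to treat critical layouts with $\mathcal S\ne\emptyset$.

Suppose that such a layout defines a facet. By Theorem 7, some tight packing has at most one path. Its matching is full, so $\mathcal S=\{U\}$ with $|U|=3$, and the path has both inner nodes in $U$. In particular $Z\subseteq U$.

By criticality, $H[U]$ is a triangle. Its intervals are therefore pairwise at distance at least $z_U$. Name its nodes $u_1,u_2,u_3$ from left to right. Since $l_{u_3}-r_{u_1}\ge2z_U$, only $u_1u_2$ and $u_2u_3$ can contribute equations to the reduced system.

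That system has $m+1$ unknowns, and $m\ge2$ because $r_{u_1}<l_{u_2}\le r_{u_2}<l_{u_3}$. By Lemma 8, $m=2$ and both equations are present. Hence $u_1,u_2,u_3$ are points at $0,z_U,2z_U=\lambda$, and all intervals have their ends among these values. As $Z$ contains no point, $Z=\emptyset$. Dividing by $z_U$ gives (2.2).

Conversely, the layout of any inequality (2.2) is critical. The packings $\{(u_1,u_2)\}$ and $\{(u_1,u_2),(u_3)\}$ are tight. Equations (4.1)–(4.3) place $u_1,u_2,u_3$ at $0,h'_B,2h'_B=\lambda'$, where $B$ is the only block. Each end of any other interval coincides with the position of some $u_i$ and is tied to it by (4.3). The layout is thus rigid, and Theorem 7 applies.

The listed inequalities are pairwise non-proportional. Indeed, the coefficients at $s$ and $t$ determine the partition in (1.1) and the intervals in (2.2). The edges of $E(U)$ are then those whose coefficient differs from the distance between the intervals. ■

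**Corollary 11.** *The $st$-jump inequality (1.3) defines a facet of $P_2(G)$ if and only if $|V_1|=|V_3|=1$, or at most one of $V_0,\dots,V_4$ has more than one node.*

**Proof.** Give the nodes of $X_0,X_1,X_2,X_3,X_4$ the intervals $\{0\},[0,1],\{1\},[1,2],\{2\}$, respectively. Comparing coefficients shows that the left-hand side of (1.3) equals that of (2.2) plus $x(J)$, where
$$J=[X_1,\ X_0\cup X_2\cup X_3\cup X_4]\ \cup\ [X_3,\ X_0\cup X_2\cup X_4].$$
If $J=\emptyset$, then (1.3) defines a facet by Theorem 10. Otherwise its face lies in two distinct facets, that of (2.2) and a facet $x(e)=0$. The stated condition says exactly that $J=\emptyset$. ■

For $n\ge4$, each ordered triple $(u_1,u_2,u_3)$ thus yields $3^{n-3}+2$ facet defining $st$-jump inequalities, as stated in the introduction.

The corollary also corrects Theorem 16 of the report version of [7]. Its second condition, $|V_1|=|V_2|=|V_4|=1$, is not sufficient when both $V_0$ and $V_3$ have at least two nodes, since no tight solution then uses an edge of $[X_0,X_3]$. The same applies, by symmetry, to its third condition.

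### 4.4. Size of the Description

**Theorem 12.** *Every nontrivial facet of $P_k(G)$ is defined by an inequality whose edge coefficients are integers between $0$ and $16^{k-1}$. If $|N|\ge3k-1$, some facet defining inequality has both $1$ and $2^{k-1}$ among its edge coefficients.*

**Proof.** Take a critical layout defining the facet. By Theorem 9 we may assume that $\mathcal S\ne\emptyset$. By Theorem 7, some full matching has at most $k-1$ edges. By Lemma 6 it has an edge in every block, so there are at most $k-1$ blocks.

Let $S$ be a maximal member of $\mathcal S$, with $|S|=2j+1$. A node of $S$ with smallest left end is not the second node of an admissible pair inside $S$. A node with largest right end is not the first node of such a pair. So the edges inside $S$ bring at most $4j$ unknowns $p'_i$ into the equations of the reduced system.

The numbers $j$ add up to at most $k-1$ over the maximal sets. By Lemma 8, every $p'_i$ with $i\ge1$ occurs in some equation. Hence the system has $q\le5(k-1)$ unknowns and rank $q-1$.

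Each row has at most three nonzero entries, all equal to $\pm1$. By Cramer's rule and Hadamard's inequality, there is a nonzero integer solution with entries of absolute value at most $3^{(q-1)/2}\le16^{k-1}$. After scaling the layout, $\lambda$, the interval ends and the numbers $h_B$ are therefore integers, with $\lambda\le16^{k-1}$. The first claim follows from (2.1).

For the second claim, take disjoint triples $S_1,\dots,S_{k-1}$ in $V$. Place the nodes of $S_i$ at the points $0,2^{i-1},2^i$, and set $z_{S_i}=2^{i-1}$. Place all other nodes at $0$, and let $\lambda=2^{k-1}$ and $Z=\emptyset$.

Each $H[S_i]$ is a triangle, so the layout is critical. Choosing one edge in each triple gives a tight packing of size $k-1$. Adding $(u)$ for an unused node $u$ gives one of size $k$.

In (4.1)–(4.3), the nodes at $0$ stay at $0$, each triple stays equally spaced, and the last node of $S_i$ stays with the middle node of $S_{i+1}$. The last node of $S_{k-1}$ lies at $\lambda'$. The layout is therefore rigid and defines a facet. The edge from $s$ to the middle node of $S_1$ has coefficient $1$, and $st$ has coefficient $2^{k-1}$. ■

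Additional variables cannot make the description polynomial in $k$.

**Theorem 13.** *If $|N|\ge2k+1$, every linear extended formulation of $P_k(G)$ has $2^{\Omega(k)}$ inequalities.*

**Proof.** Place a set $S$ of $2k-1$ nodes at the points $2,4,\dots,4k-2$, and the other nodes of $V$ at $0$. Let $\lambda=4k$, $Z=\emptyset$, $\mathcal S=\{S\}$ and $z_S=1$.

All edges of $E(S)$ belong to $H$ and have positive coefficients. By Theorem 3, every tight solution meets $E(S)$ in a near-perfect matching of $S$, and every such matching occurs. So a face of $P_k(G)$ projects onto the convex hull of the near-perfect matchings of $K_{2k-1}$. This is affinely isomorphic to the perfect matching polytope of $K_{2k}$, whose extended formulations have $2^{\Omega(k)}$ inequalities by Rothvoss [13]. ■

### 4.5. Several Demands

For a set $D$ of demands containing $\{s,t\}$, let $P_k(G,D)$ be the convex hull of the edge sets that are solutions for every demand. It is full dimensional, and all interval inequalities for $\{s,t\}$ are valid for it.

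**Theorem 14.** *Let $ax\ge\alpha$ be a nontrivial facet defining inequality of $P_k(G)$, and let $E_0=\{e:a(e)=0\}$. If every other demand of $D$ is joined in $E_0$ by $k+1$ node-disjoint paths of at most three edges, then $ax\ge\alpha$ defines a facet of $P_k(G,D)$.*

**Proof.** Let $F$ be a tight solution for $\{s,t\}$. The set $F\cup E_0$ and the sets $(F\cup E_0)\setminus\{e\}$, $e\in E_0\setminus F$, are tight and satisfy all demands. The incidence vector of $F$ is an affine combination of theirs. The two faces therefore have the same affine hull. ■

For example, let $k=2$ and suppose that no other demand involves $s$ or $t$. Then (2.2) defines a facet of $P_2(G,D)$ as soon as three nonterminal nodes have the interval $[0,2]$.

## 5. Separation

For arbitrary $k$, separation over $P_k(G)$ is polynomial by the algorithm of [2] and the equivalence of optimization and separation [10]. For $k=2$, minimum cuts suffice. The cut and path-cut inequalities are handled in this way in [7], and we treat (2.2) using the layered digraph of [1, 7].

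**Theorem 15.** *For $\bar x\ge0$, a violated triangle-jump inequality can be found, if one exists, by $O(n^3)$ minimum cut computations in digraphs with $2n+2$ nodes.*

**Proof.** Take the nodes $s$, $t$ and two copies $u^r,u^l$ of each $u\in V$. Add the following arcs:

- $(s,t)$, $(s,u^r)$ and $(u^l,t)$, with capacities $\bar x(st)$, $\bar x(su)$ and $\bar x(ut)$;
- $(u^r,v^l)$ for $u\ne v$, with capacity $\bar x(uv)$;
- $(u^r,u^l)$, with infinite capacity.

Encode a cut by a labelling $\varphi$ that is $0$ on the side of $s$ and $1$ on the side of $t$, and let $\kappa(\varphi)$ be its capacity. It is finite exactly when $\varphi(u^l)\le\varphi(u^r)$ for all $u$.

Fix $(u_1,u_2,u_3)$. Given intervals as in (2.2), define $\varphi_j$ for $j=1,2$ by setting $\varphi_j(u^l)=1$ when $l_u\ge j$, and $\varphi_j(u^r)=1$ when $r_u\ge j$. The left-hand side of (2.2) is then
$$\kappa(\varphi_1)+\kappa(\varphi_2)-\bar x(E(U)).$$
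The pairs that arise are exactly the pairs of finite cuts with $\varphi_1\ge\varphi_2$ in which both copies of $u_1,u_2,u_3$ have labels $0,1,1$ under $\varphi_1$ and $0,0,1$ under $\varphi_2$.

Compute the two minimum cuts with these prescribed labels independently. Replacing them by their coordinatewise maximum and minimum preserves the prescribed labels and ensures $\varphi_1\ge\varphi_2$. By submodularity it does not increase the total capacity. This minimizes the left-hand side of (2.2) for the chosen triple, and there are $O(n^3)$ triples. ■

## 6. Conclusion

For one demand and hop bound 3, we have described the $k$ node-disjoint paths polytope completely and characterized its facets for every $k$. For two paths, one family beyond the cut and path-cut inequalities suffices. All its members define facets, and it can be separated by minimum cuts. As $k$ grows, exponential coefficients become unavoidable, in contrast with the edge-disjoint case.

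With several demands our inequalities remain valid, and they define facets under the condition of Theorem 14, but we do not claim a complete description. We have not tested them computationally. Their effect in the branch-and-cut algorithms of [7, 8], and the facets for two paths with $L=4$, are natural next questions.
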